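# The Population Selected by Record Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Record linkage keeps distinctive records and loses common ones, so a causal effect estimated on linked data refers to a selected population. We determine this population when there are many noisy linking variables, but too few to link a typical record. For exact Bayesian linkage and any fixed overlap between the files, it is an explicit tilt of the source population, indexed by one number $\theta>0$. A profile of frequency $p$ that is registered without error appears with frequency proportional to $p^{1-\theta}$. The same number gives the false discovery proportion at cutoff $\lambda$, namely $\theta(1-\lambda)/(\theta+\lambda)$. The tilt is the same for true and false links and does not depend on $\lambda$. In the limit, therefore, stricter linkage removes attenuation bias without changing sampling bias. Under partial overlap, we find the optimal growth rate of a reliable linked sample with any prescribed composition. Beyond an explicit threshold, no linkage procedure is both reliable and representative. We also give asymptotically exact confidence intervals for the average treatment effect that account for linkage uncertainty.

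## 1 Introduction

When treatment and outcome are stored in separate files without a common identifier, the study population is produced by an algorithm. Pairs of records are scored on partially identifying variables, and those scoring above a cutoff $\lambda$ are analysed. If these variables modify the treatment effect, interpreting the result requires knowing who was linked.

Robach et al. [2026] formalise this problem, which earlier work on causal inference after linkage had left aside [Wortman and Reiter, 2018]. They distinguish an attenuation bias, caused by false links, from a sampling bias, caused by the preference for atypical profiles, and they choose $\lambda$ to balance the two. Their analysis leaves the selection mechanism unspecified, and it assumes that true and false links share a covariate distribution. We ask what that distribution is, how it moves with $\lambda$, and whether another linkage procedure could avoid the shift.

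Existing theory of linkage addresses other regimes. Work on database alignment identifies when nearly all links can be recovered and counts the remaining errors [Shirani et al., 2019, Dai et al., 2023]. Fan et al. [2026] obtain limits of posterior link probabilities, averaged over all records, for one continuous linking variable. Such averages do not describe a linked sample that is a vanishing fraction of the files. Ferman and Finamor [2026] avoid selecting links by summing outcomes over candidate sets known to contain the true record. Their asymptotic theory takes these sets to be bounded.

We study the regime in which selection is strongest: typical records cannot be linked, yet the number of links grows as a power of the population size. Large deviation theory describes a single pair conditioned on a high likelihood ratio [Bahadur and Rao, 1960, Csiszár, 1984]. A Bayesian linkage score, however, depends on every record in both files. The main technical step is to control this dependence with an error smaller than the linked sample, even when the files contain exactly the same people.

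Section 2 sets out the model. Section 3 identifies the linked population and the limits that apply to all procedures. Section 4 derives the resulting biases, and Section 5 treats estimation. Section 6 discusses linkage decisions on an example. Proofs are in the Appendix.

## 2 Record linkage with many linking variables

File $\mathcal A$ contains a binary treatment $T$ and covariates $X$, which include a linking key $Z$. File $\mathcal B$ contains an outcome $Y$ and a second registration $W$ of the key.

**Assumption 1.** The source population consists of a Poisson($N$) number of i.i.d. individuals. Independently of everything else, each enters $\mathcal A$ with probability $a$ and, independently, $\mathcal B$ with probability $b$. Here $a,b\in(0,1]$ are fixed. Both files are in random order.

### 2.1 Linking variables

**Assumption 2.** The keys are $Z=(Z^0,\dots,Z^d)$ and $W=(W^0,\dots,W^d)$. The pairs $(Z^r,W^r)$ are independent and take finitely many values. The pair $(Z^0,W^0)$ has an arbitrary fixed law $P_0$. The other $d$ pairs have a fixed law $P$ with positive entries.

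We call $Z^0$ the *profile*. It may gather several dependent variables, such as age and sex, and may be registered without error. Each of the other $d$ *fields* may also be a block of variables. Let $V$ be the empirical distribution of $Z^1,\dots,Z^d$.

Write $p,p'$ for the marginals of $P$, and $p_0,p_0'$ for those of $P_0$, discarding values of probability zero. The likelihood ratio of a pair of keys is

$$L(z,w)=\ell_0(z^0,w^0)\prod_{r=1}^d\ell(z^r,w^r),\qquad \ell=\frac{P}{p\otimes p'},\qquad \ell_0=\frac{P_0}{p_0\otimes p_0'}.$$

Let $\psi(t)=\log\mathbb E_P[\ell^t]$. Then $I=\psi'(0)$ is the mutual information between the two registrations of a field. Typical records can be linked when $dI$ sufficiently exceeds $\log N$. We consider the opposite case.

**Assumption 3.** The variable $\log\ell$ is non-lattice. As $d\to\infty$, $d^{-1}\log N\to R$, where $I<R<\max\log\ell$. The solution $\theta>0$ of $\psi'(\theta)=R$ satisfies

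$$\Phi:=(1-\theta)R+\psi(\theta)>0.$$

The last condition makes the linked sample grow. It always holds for $\theta\le1$, and on an interval beyond $1$.

### 2.2 Sample selection

Let $\Delta_{ij}$ indicate that record $i\in\mathcal A$ and record $j\in\mathcal B$ belong to the same individual. The linkage score is the exact posterior probability

$$s_{ij}=\mathbb P(\Delta_{ij}=1\mid\text{all keys in both files}).$$

This is the score targeted by hierarchical linkage models [Tancredi and Liseo, 2011], with the parameters taken as known. The linked set is $\mathcal S=\{(i,j):s_{ij}>\lambda_d\}$. Its size is $N_S$, and its fraction of false links is the false discovery proportion (FDP).

Throughout, $\lambda_d\to\lambda\in(0,1]$, and the odds $\omega=\lambda_d/(1-\lambda_d)$ satisfy $\log\omega=o(d)$. This covers all fixed cutoffs, and strict ones such as $1-1/d$. Cutoffs below $1/2$ are included in order to describe the whole histogram of scores. The scale of the linked sample is

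$$m_\omega=abN\,\mathbb P\{L(Z,W)>N\omega\}=e^{d(\Phi+o(1))}=N^{\Phi/R+o(1)},$$

as shown in Lemma 1. Strict convexity of $\psi$ gives $\Phi<R$.

### 2.3 Estimand

The following assumption is used only in Sections 4 and 5.

**Assumption 4.** Consistency and conditional exchangeability given $X$ hold. The potential outcomes are bounded, and the propensity score $\pi(X)$ is known and bounded away from $0$ and $1$, uniformly in $d$. Given $Z$, the key $W$ is independent of $(X,T,Y(0),Y(1))$. For a fixed continuous function $\tau$,

$$\mathbb E[Y(1)-Y(0)\mid Z]=\tau(Z^0,V).$$

The estimand is the average treatment effect in the baseline population, $\tau_{\mathcal A}=\mathbb E[Y(1)-Y(0)]$.

## 3 Implications for the linked population

### 3.1 Covariate shift and false discoveries

Define the probability distributions

$$p_\theta(z)\propto p(z)\,\mathbb E_P[\ell^\theta\mid Z^1=z],\qquad p_{0,\theta}(z)\propto p_0(z)\,\mathbb E_{P_0}[\ell_0^\theta\mid Z^0=z].$$

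**Theorem 1.** *Under Assumptions 1–3, the following limits hold in probability.*

*(i) For every continuous function $g$,*

$$\frac1{N_S}\sum_{(i,j)\in\mathcal S}g(Z_i^0,V_i)\longrightarrow\sum_z p_{0,\theta}(z)\,g(z,p_\theta).$$

*The same limit holds for the average over the true links in $\mathcal S$ and, if $\lambda<1$, over the false links in $\mathcal S$.*

*(ii) The false discovery proportion satisfies*

$$\mathrm{FDP}\longrightarrow F(\lambda):=\frac{\theta(1-\lambda)}{\theta+\lambda}.$$

*(iii) For a fixed cutoff $\lambda\in(0,1)$,*

$$\frac{N_S}{m_1}\longrightarrow\Big(\frac{1-\lambda}{\lambda}\Big)^{\theta}\frac{\theta+\lambda}{(1+\theta)\lambda}=\int_\lambda^1\theta\,s^{-\theta-2}(1-s)^{\theta-1}\,ds.$$

The limit in (i) does not involve $\lambda$, $a$ or $b$. The equality of the distributions among true and false links, which Robach et al. [2026] obtain by assumption, here holds as a limit.

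The weight given to a profile $z$ is $\exp\{\theta D_{1+\theta}(P_0(\cdot\mid z)\,\|\,p_0')\}$, where $D_{1+\theta}$ is the Rényi divergence. This makes precise what it means for a profile to be distinctive. If the profile is registered without error, then

$$p_{0,\theta}(z)\propto p_0(z)^{1-\theta}.$$

Linkage thus flattens the frequencies of such profiles when $\theta<1$, makes them uniform when $\theta=1$, and reverses their order when $\theta>1$. By (iii), the limiting density of scores has a mode at $1$ exactly when $\theta<1$. The familiar bimodal histogram therefore disappears at the point where rare profiles overtake common ones in the linked sample.

Formula (ii) has the form that relates local and tail false discovery rates under power-law alternatives [Efron, 2010]. Here the power law is derived, and its exponent also determines the covariate shift.

### 3.2 The role of the other records

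The pairwise score in the manner of Fellegi and Sunter [1969], and the set it selects, are

$$s^\circ_{ij}=\frac{L(Z_i,W_j)}{L(Z_i,W_j)+N},\qquad\mathcal S^\circ=\{(i,j):L(Z_i,W_j)>N\omega\}.$$

Theorem 1 rests on the following comparison.

**Theorem 2.** *Under Assumptions 1–3, the symmetric difference of the two sets satisfies $\mathbb E|\mathcal S\,\triangle\,\mathcal S^\circ|=o(m_\omega)$.*

When $a=b=1$, every record has a partner and the exact scores are ratios of permanents. Linking one pair then removes a competitor for other records, which could in principle start a cascade of further links. Theorem 2 shows that this has no first-order effect. The situation differs when nearly all records can be linked, where the one-to-one constraint improves the threshold for exact recovery [Dai et al., 2023].

### 3.3 Representativeness

A different procedure might give up some links to obtain a more representative sample. A *procedure* is any rule, possibly randomised, that uses the keys to select a one-to-one set $\mathcal S$ of pairs, with $\mathbb E N_S>0$. It is *reliable* if its expected number of false links is $o(\mathbb EN_S)$. It has *composition* $q$ if

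$$\frac{\mathbb E\sum_{(i,j)\in\mathcal S}V_i}{\mathbb EN_S}\longrightarrow q.$$

Composition $p$ is a minimal requirement for a representative sample. Define

$$J(q)=\sum_zq(z)\max_w\log\ell(z,w),\qquad\psi_q(t)=\sum_zq(z)\log\mathbb E_P[\ell^t\mid Z^1=z],$$

$$\Phi(q)=R-\mathrm{KL}(q\|p)-\sup_{t\ge0}\{tR-\psi_q(t)\}.$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $a,b<1$.*

*(i) If $R>J(q)$, no reliable procedure has composition $q$.*

*(ii) Every reliable procedure with composition $q$ satisfies*

$$\limsup d^{-1}\log\mathbb EN_S\le\Phi(q)\le\Phi-\mathrm{KL}(q\|p_\theta).$$

*(iii) If $R<J(q)$, some reliable procedure with composition $q$ has $d^{-1}\log\mathbb EN_S\to\Phi(q)$.*

Hence every reliable procedure with the maximal growth rate $\Phi$ has composition $p_\theta$. If $p_\theta\ne p$, restoring composition $p$ costs a power of $N$ in sample size when $R<J(p)$. It is impossible when $R>J(p)$. The exponents are analogous to those for correct decoding above channel capacity [Dueck and Körner, 1979].

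## 4 Bias decomposition

Let $H_i=T_i/\pi(X_i)-(1-T_i)/(1-\pi(X_i))$, and let $\mathcal S_z$ be the set of linked pairs with $Z_i^0=z$. Consider the inverse probability weighted estimator and its standardisation to the baseline profiles:

$$\widehat\tau_{\mathcal S}=\frac1{N_S}\sum_{\mathcal S}H_iY_j,\qquad\widehat\tau_G=\sum_z\frac{p_0(z)}{|\mathcal S_z|}\sum_{\mathcal S_z}H_iY_j.$$

**Corollary 1.** *Under Assumptions 1–4, put $\tau_\theta=\sum_zp_{0,\theta}(z)\tau(z,p_\theta)$. Then*

$$\widehat\tau_{\mathcal S}-\tau_{\mathcal A}=\underbrace{-F(\lambda)\,\tau_\theta}_{\text{attenuation bias}}+\underbrace{\tau_\theta-\tau_{\mathcal A}}_{\text{sampling bias}}+o_P(1),$$

$$\widehat\tau_G=\{1-F(\lambda)\}\sum_zp_0(z)\tau(z,p_\theta)+o_P(1).$$

The factor $1-F(\lambda)$ corresponds to the attenuation factor in Theorem 2 of Robach et al. [2026], and it is now explicit. The sampling bias does not depend on the cutoff. Letting $\lambda_d\to1$ within the range of Section 2.2 removes attenuation at a cost in sample size alone.

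Standardisation removes the shift in the profile. It does not remove effect modification through $V$, which concentrates at $p_\theta$ in the linked sample and at $p$ in the baseline.

## 5 Estimation

Suppose now that only the profile modifies the effect, so that $\tau(z,v)=\tau(z)$. All linking variables may still be confounders. Attenuation can then be corrected at any cutoff by using the link probabilities, following the idea of Lahiri and Larsen [2005].

Let $\mathcal S_z^\circ$ be the pairs of $\mathcal S^\circ$ with profile $z$, and set

$$M_z=\sum_{\mathcal S_z^\circ}s_{ij}^\circ,\qquad\widehat\tau_z=\frac1{M_z}\sum_{\mathcal S_z^\circ}H_iY_j,\qquad\widehat\tau=\sum_zp_0(z)\widehat\tau_z,$$

$$\widehat v=\sum_z\frac{p_0(z)^2}{M_z^2}\sum_{\mathcal S_z^\circ}(H_iY_j-\widehat\tau_zs^\circ_{ij})^2.$$

**Theorem 4.** *Suppose that Assumptions 1–4 hold, that $\tau(z,v)=\tau(z)$, and that $\mathrm{Var}(HY\mid Z)$ is bounded away from zero uniformly. Then $\widehat v$ is of exact order $1/m_\omega$ in probability, and*

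$$(\widehat\tau-\tau_{\mathcal A})/\sqrt{\widehat v}\ \Longrightarrow\ \mathcal N(0,1).$$

The FDP need not vanish. The limit accounts for the randomness of sampling, registration errors, linkage and treatment. Robach et al. [2026] leave such uncertainty quantification open. Theorem 4 provides it in the present model, with known linkage parameters and propensity score.

## 6 Guiding linkage decisions

**Step 1: estimate the tilt from the scores.** Let $\widehat F$ be the average of $1-s_{ij}$ over the pairs with $s_{ij}>1/2$. By Theorem 1(iii), $\widehat F\to\theta/(1+2\theta)$. Hence $\widehat F/(1-2\widehat F)$ estimates $\theta$ consistently, and the usual estimate of the FDP also measures the strength of selection.

**Step 2: identify the effect modifiers.** If they lie in the profile, Theorem 4 applies. If they are spread over the fields, Theorem 3 says whether a representative reliable sample exists.

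**Step 3: choose the cutoff.** To first order, the choice only trades false links against sample size, as given by Theorem 1(ii) and (iii).

As an example, let each field record a binary trait of prevalence $0.1$. In $\mathcal B$ the trait is copied with probability $0.9$ and is otherwise redrawn from its marginal law. Then $\ell$ takes the values $1.1$, $9.1$ and $0.1$, which gives $I\approx0.244$ and $J(p)\approx0.307$. Take $\theta=1/2$, corresponding to $R\approx0.562$. About $N^{0.85}$ pairs are linked, and Theorem 1 gives the following limits.

| Cutoff $\lambda$ | FDP | Size relative to $\lambda=0.5$ | Prevalence among linked records |
|---|---|---|---|
| 0.50 | 0.250 | 1.00 | 0.228 |
| 0.80 | 0.077 | 0.41 | 0.228 |
| 0.95 | 0.017 | 0.18 | 0.228 |

The prevalence more than doubles at every cutoff. Since $R>J(p)$, under partial overlap no reliable procedure restores it to $0.1$.

## 7 Conclusion and Discussion

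In this model, one number determines the histogram of linkage scores, the false discovery proportion and the strength of the covariate shift. That number is fixed by the size of the population and the information in the linking variables. Representativeness must be bought with sample size, and beyond a threshold it cannot be obtained by reliable linkage at all.

These results are asymptotic. With few linking variables the covariate shift can vary with the cutoff, as it does in the application of Robach et al. [2026], and we have not assessed the accuracy of the limits in that setting. The proofs use independent noisy fields and correctly specified scores. They do not cover entirely error-free keys, scores based only on agreement patterns, or estimated linkage parameters.

## A Appendix: Proof of Theorems

Write $\mathbf P=P_0\otimes P^{\otimes d}$, with marginals $\mathbf p,\mathbf p'$, and $m=m_\omega$. Constants $c,C>0$ do not depend on $d$ and may change between lines. We take $d$ large. Note that $\omega$ is bounded away from zero.

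We use the Mecke formula [Last and Penrose, 2017]. For a Poisson process $\Pi$ with intensity $\Lambda$ and a function $f\ge0$,

$$\mathbb E\sum^{\ne}_{x_1,\dots,x_k\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi+x)\,\Lambda^k(dx).$$

The sum is over tuples of distinct points, and $\Pi+x$ is the process with the $k$ points added. In particular, the expected numbers of true and of false pairs with keys $(z,w)$ are

$$abN\,\mathbf P(z,w)\qquad\text{and}\qquad abN^2\,\mathbf p(z)\mathbf p'(w).\tag{1}$$

When $L(z,w)>0$, the second is $N/L(z,w)$ times the first.

### A.1 A pair with a high likelihood ratio follows the tilted law

**Lemma 1.** *We have $m=e^{d(\Phi+o(1))}$, and $m_{y\omega}/m_\omega\to y^{-\theta}$ for each fixed $y>0$. Under $\mathbf P$ conditioned on $L>N\omega$,*

$$\big(Z^0,\,V,\,L/(N\omega)\big)\Longrightarrow(\zeta,\,p_\theta,\,\Xi),$$

*where $\zeta\sim p_{0,\theta}$ is independent of $\Xi$, and $\mathbb P(\Xi>y)=y^{-\theta}$ for $y\ge1$.*

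*Proof.* Let $G_d(x)=\mathbb P\{\sum_{r=1}^d\log\ell(Z^r,W^r)>x\}$, and let $\psi^*$ be the Legendre transform of $\psi$. For bounded non-lattice summands, the uniform Bahadur–Rao theorem [Petrov, 1965] states that

$$G_d(du)=\frac{(1+o(1))\,e^{-d\psi^*(u)}}{t\sqrt{2\pi d\,\psi''(t)}},\qquad\psi'(t)=u,$$

uniformly for $u$ in compact subsets of $(I,\max\log\ell)$.

Since $(\psi^*)'(R)=\theta$, we have $G_d(x+h)/G_d(x)\to e^{-\theta h}$ whenever $x/d\to R$ and $h$ is fixed. Thus, for $(z,w)$ in the support of $P_0$,

$$\frac{\mathbf P(Z^0=z,\,W^0=w,\,L>yN\omega)}{G_d(\log N\omega)}\longrightarrow P_0(z,w)\,\ell_0(z,w)^\theta\,y^{-\theta}.$$

This proves all the claims except the one about $V$.

For that claim, let $\mathbf P_\theta\propto L^\theta\mathbf P$. Then

$$\mathbf P(L>N\omega,\ \|V-p_\theta\|>\epsilon)\le C(N\omega)^{-\theta}e^{d\psi(\theta)}\,\mathbf P_\theta(\|V-p_\theta\|>\epsilon).$$

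Under $\mathbf P_\theta$, the variables $Z^1,\dots,Z^d$ are i.i.d. with law $p_\theta$, so the last probability is exponentially small. The factor before it equals $e^{o(d)}\mathbf P(L>N\omega)$. ∎

### A.2 The exact score compares two laws of the remaining records

Let $Q$ be the law of the observed keys, viewed as two multisets. For keys $(z,w)$, let $Q_{z,w}$ be their law after two independent additions:

- with probability $b$, a key drawn from $\mathbf P(\cdot\mid Z=z)$ is added to $\mathcal B$;
- with probability $a$, a key drawn from $\mathbf P(\cdot\mid W=w)$ is added to $\mathcal A$.

Consider a pair with keys $(z,w)$, and let $D$ denote all the other keys. By the Mecke formula, $D$ has law $Q$ when the pair is true. When the pair is false, $D$ has law $Q_{z,w}$, because each of the two individuals may have a record in the other file.

By symmetry, the score is a function of $(z,w,D)$. Together with (1), this gives

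$$\frac{s}{1-s}=\frac{L(z,w)}N\cdot\frac{Q(D)}{Q_{z,w}(D)}.\tag{2}$$

The objective of the next three subsections is to show that the last factor can be ignored. Convergence of $Q_{z,w}-Q$ to zero in total variation would not be enough, since there are far more than $m$ true pairs whose scores might be inflated.

### A.3 Few keys make a high likelihood ratio probable

Let $\xi_0,\xi_1,\dots$ be the Markov chain that alternates between $\mathcal A$-keys and $\mathcal B$-keys, moving by the conditional laws of $\mathbf P$. For odd $r$, let $L^{(r)}(u,v)$ be $\mathbb P(\xi_r=v\mid\xi_0=u)$ divided by the marginal probability of $v$. By reversibility this function is symmetric. It factorises as $\ell_0^{(r)}\prod\ell^{(r)}$, and $L^{(1)}=L$.

View the support of $P_0$ as a bipartite graph. The two-step chain of the profile is finite and has a positive diagonal, so it converges geometrically on each connected component $K$. The two-step chain of each field has positive entries and also converges geometrically. Hence, uniformly over keys whose profiles lie in $K$,

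$$L^{(r)}(u,v)=\frac{1+O(1/d)}{P_0(K)}\qquad\text{for odd }r\ge\sqrt d.\tag{3}$$

Set $n=2d+3$ and $N_*=Ne^{-\eta d}$, with $0<\eta<R$. Define the event

$$\mathcal G=\{L^{(s-r)}(\xi_r,\xi_s)\le N_*\text{ for all }0\le r<s\le n\text{ with }s-r\text{ odd}\}.$$

Call a key $u$ of either file *good* if $\mathbb P(\mathcal G\mid\xi_0=u)\ge1-1/d$, and *bad* otherwise.

**Lemma 2.** *If $\eta$ is small enough, the expected number of individuals with a bad key is $o(m)$.*

*Proof.* Start the chain from either marginal law. We first show that there is $\gamma>0$ such that, for a single field and every $r<s$ with $s-r$ odd,

$$\mathbb E\Big[\mathbb E\big\{\ell^{(s-r)}(\xi_r,\xi_s)^{\theta/2}\mid\xi_0\big\}^2\Big]\le e^{\psi(\theta)-\gamma}.\tag{4}$$

By the Markov property and Jensen's inequality, we may condition on $\xi_r$ instead of $\xi_0$.

Suppose $s-r=1$. The function $\ell$ is not a function of only one of its arguments, since it would then be identically $1$. Conditional Jensen is therefore strict, and the left side is smaller than $\mathbb E\ell^\theta=e^{\psi(\theta)}$.

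Suppose $k=s-r\ge3$. The left side is at most

$$A_k=\sum_{z,w}p(z)p'(w)\,\ell^{(k)}(z,w)^{1+\theta}.$$

The function $\ell^{(k+2)}(z,\cdot)$ is obtained by averaging $\ell^{(k)}(z,\cdot)$ with the two-step kernel. This kernel is positive and preserves $p'$. Convexity gives $A_k\le A_3<A_1=e^{\psi(\theta)}$, which proves (4).

Now suppose that $u$ is bad. For one of at most $n^2$ pairs $(r,s)$,

$$\mathbb E\{L^{(s-r)}(\xi_r,\xi_s)^{\theta/2}\mid\xi_0=u\}\ge N_*^{\theta/2}/(dn^2).$$

Apply Markov's inequality to the square of the left side. The fields are independent and the profile factor is bounded, so (4) gives

$$\mathbb P(\xi_0\text{ is bad})\le Cn^2(dn^2)^2N_*^{-\theta}e^{d(\psi(\theta)-\gamma)}.$$

If $\theta\eta\le\gamma/2$, then $N$ times this bound is at most $e^{d(\Phi-\gamma/2+o(1))}=o(m)$. ∎

Fix such an $\eta$, and put $\varepsilon=e^{-\eta d/2}$.

### A.4 The partners of good keys cannot be detected

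The next lemma uses planting and truncation, as in Mossel et al. [2022], with high moments in place of the second moment.

**Lemma 3.** *Let $\Pi$ be a Poisson process with intensity $\rho\mu$, where $\mu$ is a probability measure on a finite set. Let $f\ge0$ be a function of $k\le d+1$ points, with $\alpha=\int f\,d\mu^k\le1$. Suppose that integrating out all but $j$ of its arguments always leaves a function bounded by $(\varepsilon\rho)^j$, for $1\le j\le k$. Then, for every $g$ with values in $[0,1]$,*

$$\Big|\int f(x)\,\mathbb Eg(\Pi+x)\,\mu^k(dx)-\alpha\,\mathbb Eg(\Pi)\Big|\le\frac{\mathbb Eg(\Pi)}d+e^{-cd^2}.$$

*Proof.* Let $U=\rho^{-k}\sum^{\ne}f$, summed over tuples of points of $\Pi$. By the Mecke formula, $\mathbb EU=\alpha$ and the integral equals $\mathbb E[Ug(\Pi)]$.

Take $h=2d$. The Mecke formula expresses $\mathbb EU^h$ as a sum over the patterns of coincidences among the $hk$ coordinates of $h$ tuples. A tuple that meets no other contributes a factor $\alpha$. By inclusion–exclusion, $\mathbb E(U-\alpha)^h$ is therefore the sum over the patterns with no such tuple.

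Let $j$ be the number of coordinates in a pattern that repeat a point of an earlier tuple. Integrating the tuples from last to first shows that the pattern contributes at most $\varepsilon^j$. There are at most $(hk)^{2j}$ patterns with a given $j$. If no tuple is isolated, the tuples form at most $h/2$ connected groups, so $j\ge h/2$. Hence

$$\mathbb E(U-\alpha)^h\le\sum_{j\ge d}(h^2k^2\varepsilon)^j\le2(h^2k^2\varepsilon)^d.$$

It follows that

$$\mathbb E\big[|U-\alpha|\,;\ |U-\alpha|>1/d\big]\le d^{h-1}\,\mathbb E(U-\alpha)^h\le e^{-cd^2}.$$

Splitting $\mathbb E[(U-\alpha)g(\Pi)]$ on this event completes the proof. ∎

**Lemma 4.** *If $z$ and $w$ are good and $L(z,w)>0$, then every event $E$ satisfies*

$$Q_{z,w}(E)\ge(1-C/d)\,Q(E)-e^{-cd^2}.$$

*Proof.* The law $Q_{z,w}$ is a mixture of at most four laws, according to which keys are added. It suffices to prove the bound for each of them. If no key is added, the bound is trivial.

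*One key is added.* Suppose it is added to $\mathcal B$. This case has positive probability only if $a<1$. The individuals who appear only in $\mathcal B$ then have keys forming a Poisson process with intensity $(1-a)bN\,\mathbf p'$.

Apply Lemma 3 to this process with $k=1$ and $f(v)=L(z,v)\mathbf 1\{L(z,v)\le N_*\}$. Take $g$ to be the conditional probability of $E$ given the process. Since $z$ is good, $\alpha\ge1-1/d$, and the bound follows. The other case is symmetric.

*Both keys are added.* We join them by a path that can be split into true pairs in two ways. Alternating paths play a related role in Ding et al. [2021].

Let $\nu$ be the law of the chain conditioned on $\xi_0=z$ and $\xi_n=w$. All its profiles lie in one component, because $L(z,w)>0$. By (3), the following three laws have density $1+O(1/d)$:

- the law of $(\xi_1,\xi_{n-1})$, relative to $\mathbf P(\cdot\mid z)\otimes\mathbf P(\cdot\mid w)$;
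- the law of the first two thirds of the path, relative to the unconditioned chain from $z$;
- the law of the last two thirds, reversed, relative to the unconditioned chain from $w$.

Again by (3), only windows of length less than $\sqrt d$ can violate $\mathcal G$. Each such window lies in one of the two portions above. As $z$ and $w$ are good, $\nu(\mathcal G)\ge1-C/d$.

Draw a path from $\nu$ independently of the data, and add $\xi_1,\dots,\xi_{n-1}$ to their respective files. Let $M(E)$ be the probability that $\mathcal G$ holds and the enlarged data lie in $E$. The added keys have two descriptions:

1. Given the ends $\xi_0,\xi_n$, they are the $d+1$ pairs $(\xi_1,\xi_2),\dots,(\xi_{n-2},\xi_{n-1})$.
2. Given the ends $\xi_1,\xi_{n-1}$, they are these two keys and the $d$ pairs $(\xi_2,\xi_3),\dots,(\xi_{n-3},\xi_{n-2})$.

In either description, let $f$ be $\mathbf 1_{\mathcal G}$ times the conditional density of the pairs, relative to independent draws from $\mathbf P$. We check the hypothesis of Lemma 3.

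Before truncation, the marginal density of any $j\ge1$ of the pairs is a product of $j+1$ factors $L^{(r)}$, divided by the factor joining the two ends. There is one factor for each gap left between the chosen pairs and the ends. The divisor is at least $1/2$ by (3), and on $\mathcal G$ each factor is at most $N_*$.

The gaps have total length at least $d$. If $j+1\le\sqrt d$, some gap has length at least $\sqrt d$, so its factor is bounded and the marginal of $f$ is at most $CN_*^j$. Otherwise the marginal is at most $2N_*^{j+1}\le(N_*e^{C\sqrt d})^j$. In both cases it is at most $(\varepsilon abN)^j$.

We can therefore apply Lemma 3 to the individuals present in both files, whose keys have intensity $abN\,\mathbf P$. The first description gives

$$M(E)\ge(1-C/d)\,Q(E)-e^{-cd^2}.$$

Let $Q^+$ be the component of $Q_{z,w}$ in which both keys are added. The second description, averaged over $(\xi_1,\xi_{n-1})$, gives

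$$M(E)\le(1+C/d)\,Q^+(E)+e^{-cd^2}.$$

Combining the two inequalities proves the bound for $Q^+$. ∎

### A.5 Exact and pairwise scores select the same pairs (Theorem 2)

The scores of a record sum to at most one, so a record belongs to at most $1/\lambda_d$ pairs of $\mathcal S$. Given its key, it belongs on average to at most $1+1/\omega$ pairs of $\mathcal S^\circ$, by (1). By Lemma 2, pairs with a bad key thus contribute $o(m)$ to either set.

Let $\delta=C/d$ be as in Lemma 4. By Lemma 1 and (1), pairs with $|L/(N\omega)-1|\le\sqrt\delta$ also contribute $o(m)$. Pairs with $L=0$ belong to neither set. Two cases remain.

*Pairs of $\mathcal S$ with $L<(1-\sqrt\delta)N\omega$.* By (2), their remaining keys lie in

$$E=\{D:Q_{z,w}(D)<(1-\sqrt\delta)Q(D)\}.$$

Lemma 4 gives $Q_{z,w}(E)\le Q(E)\le e^{-cd^2}/(\sqrt\delta-\delta)$. The expected total number of pairs is $O(N^2)=e^{O(d)}$, so these pairs contribute $o(1)$.

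*Pairs outside $\mathcal S$ with $L>(1+\sqrt\delta)N\omega$.* Their remaining keys lie in

$$E'=\{D:Q_{z,w}(D)\ge(1+\sqrt\delta)Q(D)\}.$$

Lemma 4, applied to the complement of $E'$, gives $Q_{z,w}(E')\le Q(E')+2\delta$. Hence both $Q(E')$ and $Q_{z,w}(E')$ are $O(\sqrt\delta)$. These pairs contribute $O(\sqrt\delta)\,\mathbb E|\mathcal S^\circ|=o(m)$. ∎

### A.6 Sums over linked pairs have the variance of independent sums

**Lemma 5.** *Let $\Gamma=\sum_{\mathcal S^\circ}\varphi_{ij}$, where $\varphi_{ij}$ is a uniformly bounded function of $\Delta_{ij}$ and of the individuals who own the two records. Then*

$$\mathrm{Var}\,\Gamma=\mathbb E\sum_{\mathcal S^\circ}\varphi_{ij}^2+o(m)=O(m).$$

*If $\mathrm{Var}\,\Gamma\ge cm$, the standardised sum is asymptotically standard normal.*

*Proof.* Let $\Lambda$ be the intensity of the process of individuals. Separating true and false pairs, write

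$$\Gamma=\sum_eg_1(e)+\sum_{e\ne e'}g_2(e,e').$$

Put $\bar g(e)=\int\{g_2(e,e')+g_2(e',e)\}\,\Lambda(de')$. The Mecke formula gives

$$\mathrm{Var}\,\Gamma=\int(g_1+\bar g)^2\,d\Lambda+\iint\{g_2(e,e')^2+g_2(e,e')g_2(e',e)\}\,d\Lambda^2.$$

The terms in $g_1^2$ and $g_2^2$ sum to $\mathbb E\sum\varphi_{ij}^2$. We show that the others are $o(m)$.

Write $e\sim e'$ if the records of $e$ and $e'$ form a false pair in $\mathcal S^\circ$, and let $\deg(e)=\Lambda\{e':e\sim e'\}$. By (1), $\int\deg\,d\Lambda=O(m)$ and

$$\deg(e)\le\omega^{-1}\{\mathbf P(L>N\omega\mid Z_e)+\mathbf P(L>N\omega\mid W_e)\}.$$

This is always bounded. It is $O(1/d)$ when both keys of $e$ are good, since $N\omega>N_*$. As $|\bar g|\le C\deg$, Lemma 2 gives $\int(\bar g^2+|g_1\bar g|)\,d\Lambda=o(m)$.

For the last term, condition on $e$ and on $W_{e'}$, with $L(Z_e,W_{e'})>N\omega$. Bad values of $W_{e'}$ contribute $o(m)$ by Lemma 2. If $W_{e'}$ is good, we split according to whether $L(Z_{e'},W_{e'})>N_*$ and obtain

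$$\mathbb P\{L(Z_{e'},W_e)>N\omega\mid e,W_{e'}\}\le\frac1d+N_*\,\mathbf p\{L(\cdot,W_e)>N\omega\}\le\frac1d+\frac{N_*}{N\omega}.$$

This tends to zero, so the last term is $o(m)$.

For normality we use Theorem 1.1 of Last et al. [2016]. Let $\nabla_e$ denote the change caused by adding the point $e$, and let $\sigma^2=\mathrm{Var}\,\Gamma$. The Wasserstein distance of the standardised sum from the normal law is at most

$$C\sigma^{-2}\big(\sqrt{B_1}+\sqrt{B_2}\big)+\sigma^{-3}\int\mathbb E|\nabla_e\Gamma|^3\,d\Lambda.$$

Here, with $\beta=\mathbb E[(\nabla_{e_1}\nabla_{e_3}\Gamma)^2(\nabla_{e_2}\nabla_{e_3}\Gamma)^2]$,

$$B_1=\int\big\{\beta\,\mathbb E[(\nabla_{e_1}\Gamma)^2(\nabla_{e_2}\Gamma)^2]\big\}^{1/2}d\Lambda^3,\qquad B_2=\int\beta\,d\Lambda^3.$$

In our case $|\nabla_e\nabla_{e'}\Gamma|\le C\mathbf 1\{e\sim e'\}$. Also, $|\nabla_e\Gamma|$ is at most $|g_1(e)|$ plus a constant times a Poisson variable of mean $\deg(e)$. Thus $B_1,B_2\le C\int\deg^2d\Lambda=O(m)$, and the third-moment integral is $O(m)$. The distance is $O(m^{-1/2})$. ∎

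### A.7 The linked population and the causal estimates (Theorems 1 and 4, Corollary 1)

*Proof of Theorem 1.* Let $g_\theta=\sum_zp_{0,\theta}(z)g(z,p_\theta)$. By (1) and Lemma 1, the expected sums of $g(Z_i^0,V_i)$ over the true and over the false pairs of $\mathcal S^\circ$ are, respectively,

$$m\{g_\theta+o(1)\}\qquad\text{and}\qquad\frac m\omega\Big\{\frac\theta{1+\theta}\,g_\theta+o(1)\Big\}.$$

The second expression uses the independence of $\zeta$ and $\Xi$, and $\mathbb E\,\Xi^{-1}=\theta/(1+\theta)$.

By Lemma 5, each sum is within $O_P(\sqrt m)$ of its mean, and $m\to\infty$. By Theorem 2, replacing $\mathcal S^\circ$ with $\mathcal S$ changes it by $o_P(m)$. Taking ratios proves (i). Taking $g=1$ proves (ii) and, with $m_\omega/m_1\to\omega^{-\theta}$, proves (iii). ∎

*Proof of Corollary 1.* By Assumption 4, the conditional mean of $H_iY_j$ given the two keys is $\tau(Z_i^0,V_i)$ for a true pair. For a false pair it is zero, because the two individuals are independent and $\mathbb E[H\mid Z]=0$. The preceding argument then gives, in probability,

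$$m^{-1}\sum_{\mathcal S_z}H_iY_j\to p_{0,\theta}(z)\tau(z,p_\theta),\qquad m^{-1}|\mathcal S_z|\to\frac{p_{0,\theta}(z)}{1-F(\lambda)}.$$

Both claims follow. ∎

*Proof of Theorem 4.* By (1), $s^\circ$ is exactly the ratio of the expected number of true pairs to the expected number of all pairs with given keys. Therefore

$$\Gamma_z=\sum_{\mathcal S_z^\circ}\{H_iY_j-\tau(z)s_{ij}^\circ\}$$

has mean zero. Lemmas 1 and 5 give $\Gamma_z=O_P(\sqrt m)$ and $M_z/m\to p_{0,\theta}(z)>0$ in probability. Hence

$$\widehat\tau-\tau_{\mathcal A}=\frac\Gamma m+o_P(m^{-1/2}),\qquad\Gamma=\sum_z\frac{p_0(z)}{p_{0,\theta}(z)}\Gamma_z=:\sum_{\mathcal S^\circ}\varphi_{ij}.$$

The true pairs alone contribute at least $cm$ to $\mathbb E\sum\varphi_{ij}^2$, by the lower bound on $\mathrm{Var}(HY\mid Z)$. Lemma 5 then shows that $\Gamma$ is asymptotically normal, with variance of order $m$.

Applied to $\varphi_{ij}^2$, Lemma 5 gives $\sum\varphi_{ij}^2=\mathrm{Var}\,\Gamma+o_P(m)$. Since $\widehat\tau_z\to\tau(z)$, we also have $m^2\widehat v=\sum\varphi_{ij}^2+o_P(m)$. Slutsky's lemma completes the proof. ∎

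### A.8 Changing the composition has an exact cost (Theorem 3)

*Parts (i) and (ii).* Let $\kappa=(1-a)(1-b)>0$. Since $Q_{z,w}\ge\kappa Q$, equation (2) shows that a pair with $L\le N$ is false with posterior probability at least $\kappa/(1+\kappa)$. For a reliable procedure, the selected true pairs with $L>N$ therefore have expected number $M=(1-o(1))\mathbb EN_S$.

Let $\mu(z,w)$ be the expected number of these pairs with keys $(z,w)$, divided by $M$. By (1), $\mu\le N\mathbf P/M$. Let $\bar\mu$ be the average of the $d$ field marginals of $\mu$. Relative entropy with respect to a product measure is superadditive and convex, so

$$d\,\mathrm{KL}(\bar\mu\|P)\le\mathrm{KL}(\mu\|\mathbf P)\le\log(N/M).$$

Moreover, $d\,\mathbb E_{\bar\mu}\log\ell\ge\log N-C$.

Every limit point $\mu_\infty$ of $\bar\mu$ thus has first marginal $q$ and satisfies $\mathbb E_{\mu_\infty}\log\ell\ge R$. This forces $R\le J(q)$ and proves (i).

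The chain rule and the Gibbs variational inequality give, for every $t\ge0$,

$$\mathrm{KL}(\mu_\infty\|P)\ge\mathrm{KL}(q\|p)+tR-\psi_q(t).$$

This proves the first inequality in (ii). For the second, take $t=\theta$ in the definition of $\Phi(q)$ and use

$$\mathrm{KL}(q\|p_\theta)=\mathrm{KL}(q\|p)-\psi_q(\theta)+\psi(\theta).$$

*Part (iii).* Since $\psi_q'(t)\to J(q)>R$ as $t\to\infty$, the supremum defining $\Phi(q)$ is attained at some $t_*\ge0$. There $\psi_q'(t_*)\ge R$, with equality if $t_*>0$. The law

$$\mu_*(z,w)=q(z)\,\frac{P(w\mid z)\,\ell(z,w)^{t_*}}{\mathbb E_P[\ell^{t_*}\mid Z^1=z]}$$

therefore satisfies $\mathbb E_{\mu_*}\log\ell\ge R$ and $\mathrm{KL}(\mu_*\|P)=R-\Phi(q)$.

Mix $\mu_*$ with a slowly vanishing amount of a law that has first marginal $q$ and attains $J(q)$. Round the result to multiples of $1/d$. This produces empirical distributions $\mu_d\to\mu_*$ with $d\,\mathbb E_{\mu_d}\log\ell-\log N\to\infty$.

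Select the pairs with $L>0$ whose $d$ fields have joint empirical distribution $\mu_d$. By Stirling's formula, the expected number of true pairs selected is

$$abN\,e^{-d\,\mathrm{KL}(\mu_*\|P)+o(d)}=e^{d(\Phi(q)+o(1))}.$$

All selected pairs have $L/N\ge y_d$ for some $y_d\to\infty$. By (1), the expected number of false pairs is at most $1/y_d$ times that of true pairs. Each true pair shares a record with another selected pair with probability at most $2/y_d$.

Discard all pairs that share a record. The resulting procedure is one-to-one and reliable, has composition $q$, and attains the exponent $\Phi(q)$. ∎

## References

- Bahadur, R. R. and Rao, R. R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- Dai, O. E., Cullina, D. and Kiyavash, N. (2023). Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.
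- Ding, J., Wu, Y., Xu, J. and Yang, D. (2021). The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383.
- Dueck, G. and Körner, J. (1979). Reliability function of a discrete memoryless channel at rates above capacity. *IEEE Trans. Inform. Theory* 25.
- Efron, B. (2010). *Large-Scale Inference.* Cambridge University Press.
- Fan, Z., Wee, T. L. H. and Yang, K. Y. (2026). Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542.
- Fellegi, I. P. and Sunter, A. B. (1969). A theory for record linkage. *J. Amer. Statist. Assoc.* 64.
- Ferman, B. and Finamor, L. (2026). Randomized experiments with ambiguous record linkage. arXiv:2610.15063.
- Lahiri, P. and Larsen, M. D. (2005). Regression analysis with linked data. *J. Amer. Statist. Assoc.* 100.
- Last, G., Peccati, G. and Schulte, M. (2016). Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization. *Probab. Theory Related Fields* 165.
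- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.
- Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. Preprint.
- Petrov, V. V. (1965). On the probabilities of large deviations for sums of independent random variables. *Theory Probab. Appl.* 10.
- Robach, K., Hof, M. H., van de Wiel, M. A. and van der Pas, S. L. (2026). Causal record linkage. arXiv:2611.00760.
- Shirani, F., Garg, S. and Erkip, E. (2019). A concentration of measure approach to database de-anonymization. *Proc. IEEE ISIT.*
- Tancredi, A. and Liseo, B. (2011). A hierarchical Bayesian approach to record linkage and population size problems. *Ann. Appl. Stat.* 5.
- Wortman, J. H. and Reiter, J. P. (2018). Simultaneous record linkage and causal inference with propensity score subclassification. *Stat. Med.* 37.
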